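# A Short Proof of the Statistical Properties of Generalized Stratified Sampling under Its Idealized Sampling Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized stratified sampling estimates small failure probabilities by filling strata through subset simulation and evaluating the limit state on a subsample of each stratum. Arunachalam and Spence (2023) derived the bias, variance and consistency of this estimator in an idealized model with fixed thresholds. In this work, their results are obtained from one telescoping identity, which makes every estimated stratum probability a linear function of a common sequence of increments. For stationary, mutually uncorrelated chains of bounded length, the identity gives consistency and a bias of order $1/N$, where $N$ is the sample size per level. Two further hypotheses of the original derivation are that the level fractions are independent and that the second-phase moments are unaffected by conditioning on the sampling design. Under these, the terms of the identity are orthogonal, so the estimator is unbiased and its variance is a sum of squares. The proof uses no earlier result on subset simulation and needs no covariances of strata probabilities to reach the variance. Two examples show that the original covariance formulas are first-order truncations, and that the conditioning hypothesis cannot be dropped from the variance formula.

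## Introduction

Reliability assessment against natural hazards calls for probabilities of the form

$$P_f=\int_{\mathbb S}\mathbf 1_\Gamma(\theta)\,q(d\theta)\tag{1}$$

where $q$ is the distribution of the uncertain inputs on the sample space $\mathbb S$, and $\Gamma$ is the failure region of a limit state. Since $P_f$ is small and each evaluation of $\mathbf 1_\Gamma$ may require a nonlinear dynamic analysis, direct Monte Carlo (MC) simulation is seldom affordable.

Subset simulation (SuS) reaches a rare event through nested intermediate events. Au and Beck (2001) analyzed its bias and variance by expanding a product of estimated conditional probabilities. Cérou and Guyader (2016) proved a central limit theorem for adaptive thresholds under regularity conditions. Vaisman et al. (2017) used the shells between nested events as strata and proved unbiasedness when the thresholds are fixed and every sample is evaluated, leaving the variance to be estimated by replication. Arunachalam and Spence (2023) evaluate only a subsample of each stratum, in the manner of double sampling (Rao 1973). Their main theoretical result gives the bias, variance and consistency of this estimator, and the variance drives their sample allocation. The scheme has since been combined with metamodels (Xu and Spence 2025; Rodrigues et al. 2026).

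The original derivation imports the bias and variance of SuS products from Au and Beck. It then computes the variances of the first, interior and last strata probabilities, expands their mixed moments into a table of five cases, and inserts the table into the law of total variance. In this paper, these steps are replaced by one identity, followed by the Cauchy–Schwarz inequality for the bias and Pythagoras' theorem for the variance. The setting is that of the original analysis: the thresholds and planned sample sizes are fixed, and the dependence among samples is idealized through assumptions (A1)–(A3) below. The bias bound and consistency turn out to need only (A1).

## Background

One limit state is considered, since the argument applies to each separately. Fixed thresholds of a stratification variable define events $\mathbb S=F_0\supset F_1\supset\dots\supset F_m=\emptyset$ and strata $\mathbb S_i=F_{i-1}\setminus F_i$, each of positive probability. Write

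$$u_i=P(F_i),\qquad p_i=\frac{u_i}{u_{i-1}},\qquad w_i=P(\mathbb S_i)=u_{i-1}-u_i,\qquad \mu_i=P(\Gamma\mid\mathbb S_i)\tag{2}$$

so that $P_f=\sum_i w_i\mu_i$.

At level $i=1,\dots,m$, Phase I generates $N$ Markov chain samples in $F_{i-1}$. The first level uses MC samples, which are chains of length one. A fraction $\tilde p_i$ of the samples lies in $F_i$, and the other $\hat n_i=N(1-\tilde p_i)$ lie in $\mathbb S_i$. Independent inputs that play no role in the stratification are regarded as drawn in Phase I, which does not change the law of the estimator.

Given a planned size $n_i\ge1$, Phase II selects $n_i'=\min(n_i,\hat n_i)$ of these $\hat n_i$ samples uniformly without replacement and records the failing fraction $\tilde\mu_i$. With $\tilde u_0=1$, the estimator is defined by

$$\tilde u_i=\tilde p_1\cdots\tilde p_i,\qquad \tilde w_i=\tilde u_{i-1}-\tilde u_i=\tilde u_{i-1}\frac{\hat n_i}{N},\qquad \tilde P_f=\sum_{i=1}^m\tilde w_i\tilde\mu_i\tag{3}$$

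A stratum with $\hat n_i=0$ has zero weight, and its $\tilde\mu_i$ is set to zero.

## Proposed Telescoping-based Derivation

### Basic idea

Let $\epsilon_m=0$ and, for $1\le k<m$, consider the increments of the normalized product:

$$\epsilon_k=\frac{\tilde u_k}{u_k}-\frac{\tilde u_{k-1}}{u_{k-1}}=\frac{\tilde u_{k-1}(\tilde p_k-p_k)}{u_k}\tag{4}$$

Telescoping gives $\tilde u_i=u_i(1+\epsilon_1+\dots+\epsilon_i)$, where both sides vanish for $i=m$. Subtracting two consecutive equations gives

$$\boxed{\;\tilde w_i-w_i=w_i\sum_{k<i}\epsilon_k-u_i\epsilon_i\;}\tag{5}$$

Multiplying by $\mu_i$, summing over $i$, and using $u_k=\sum_{i>k}w_i$ yields

$$\tilde P_f-P_f=\sum_{k=1}^{m-1}c_k\epsilon_k+\sum_{i=1}^m\eta_i,\qquad c_k=\sum_{i>k}w_i(\mu_i-\mu_k),\qquad \eta_i=\tilde w_i(\tilde\mu_i-\mu_i)\tag{6}$$

These identities hold for every realization. The error consists of one term for each threshold and one for each stratum.

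### Assumptions

**(A1) Stationary, uncorrelated chains.** Every level-$i$ sample has law $q(\cdot\mid F_{i-1})$. Each level is divided, in a fixed way, into chains of length at most $L$, where $L$ does not depend on $N$. For each of the functions

$$f_i=\mathbf 1_{F_i}-p_i,\qquad g_i=\mathbf 1_{\mathbb S_i}(\mathbf 1_\Gamma-\mu_i)$$

the values on different chains of level $i$ are uncorrelated.

**(A2) Independent level fractions.** The variables $\tilde p_1,\dots,\tilde p_{m-1}$ are mutually independent.

**(A3) Moments unaffected by the design.** The *design* consists of the weights $\tilde w_1,\dots,\tilde w_m$ and the chain positions selected in Phase II. Conditionally on the design:

- each failure indicator evaluated in $\mathbb S_i$ has mean $\mu_i$;
- two such indicators $l$ steps apart on one chain have covariance $\mu_i(1-\mu_i)\rho_i(l)$, with $\rho_i(0)=1$;
- indicators on different chains, at the same or different levels, are uncorrelated.

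Let $s\sim t$ denote an ordered pair of positions on a common chain, with $s=t$ allowed. For $k<m$ and $i\le m$, define

$$\delta_k^2=\frac{(1-p_k)(1+\gamma_k)}{Np_k},\qquad \vartheta_i^2=\frac{\mu_i(1-\mu_i)\,\psi_i}{n_i'}\tag{7}$$

Here $1+\gamma_k=N^{-1}\sum_{s\sim t}\operatorname{Corr}(f_k(\theta_s),f_k(\theta_t))$, summed over level $k$, and $\psi_i=(n_i')^{-1}\sum_{s\sim t}\rho_i(|s-t|)$, summed over the samples selected in $\mathbb S_i$. Set $\delta_m=0$, and $\vartheta_i=0$ if $\hat n_i=0$. Finally, put

$$G_0=1,\qquad G_k=\prod_{l\le k}(1+\delta_l^2),\qquad d_k=G_{k-1}\delta_k^2=G_k-G_{k-1}$$

### Main result

**Theorem.** *Let the thresholds and planned sizes be fixed.*

*(i) Under (A1),*

$$\mathbb E\tilde w_i=w_i+O(1/N),\qquad \mathbb E\tilde P_f=P_f+O(1/N),\qquad \mathbb E(\tilde P_f-P_f)^2=O\Big(\frac1N+\sum_i\frac1{n_i}\Big)\tag{8}$$

*with constants depending only on $L$, $m$ and the $u_k$. In particular, $\tilde P_f$ is consistent as $N$ and all $n_i$ tend to infinity.*

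*(ii) Under (A1) and (A2), $\mathbb E\tilde w_i=w_i$, and $C_{ij}=\operatorname{Cov}(\tilde w_i,\tilde w_j)$ is given by*

$$C_{ii}=w_i^2(G_{i-1}-1)+u_i^2d_i,\qquad C_{ij}=w_iw_j(G_{i-1}-1)-u_iw_jd_i\quad(i<j)\tag{9}$$

*(iii) Under (A1)–(A3), $\tilde\mu_i$ has mean $\mu_i$ and variance $\vartheta_i^2$ given any design with $n_i'\ge1$. Moreover, $\mathbb E\tilde P_f=P_f$ and*

$$\mathbb V(\tilde P_f)=\sum_{i=1}^m\mathbb E(\vartheta_i^2\tilde w_i^2)+\sum_{k=1}^{m-1}c_k^2d_k\tag{10}$$

*If each $\vartheta_i$ is a constant on the designs with $n_i'\ge1$, as it is taken to be in the original analysis, then Eq. (10) is the formula of Arunachalam and Spence:*

$$\mathbb V(\tilde P_f)=\sum_{i=1}^m\vartheta_i^2(C_{ii}+w_i^2)+\sum_{i=1}^m\sum_{j=1}^m\mu_i\mu_jC_{ij}\tag{11}$$

The proof consists of Eqs. (4)–(6) and the Appendix.

### Additional remarks

*Relation to the original hypotheses.* Assumption (A1) collects the stationarity and zero inter-chain correlation adopted by Arunachalam and Spence, including the version behind the formula for $\delta_k$ that they quote. Their chains have length $1/p$ for a fixed constant $p$. Assumption (A2) is worded there for pairs, but it is applied to whole products, which requires the mutual form.

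Assumption (A3) is their model of within-chain covariance, together with a step they take tacitly. With the selected positions held fixed, they identify the mean and variance of $\tilde\mu_i$ *given the weights* with $\mu_i$ and $\vartheta_i^2$. Their bias calculation uses this step, and their consistency argument uses all three assumptions. Part (i) therefore needs less than the original proof does. None of the assumptions is asserted here for a particular sampler.

*Relation to the original covariance table.* Substituting $w_i=u_{i-1}(1-p_i)$ and $u_i=u_{i-1}p_i$ rewrites Eq. (9) as

$$\begin{aligned}C_{ii}&=u_{i-1}^2(1-2p_i)(G_{i-1}-1)+u_i^2(G_i-1)\\ C_{ij}+w_iw_j&=u_{i-1}^2G_{i-1}\big[p_i-p_i^2(1+\delta_i^2)\big]\,p_{i+1}\cdots p_{j-1}\,(1-p_j)\qquad(i<j)\end{aligned}\tag{12}$$

Replacing each $G_k$ by $1+\sum_{l\le k}\delta_l^2$ gives the published expressions, with the boundary cases supplied by $u_0=G_0=1$ and $p_m=0$. The replacement changes each entry by $O(N^{-2})$.

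*MC-based Phase I.* The variance that the original paper takes from Rao (1973) follows from the same orthogonality. With $\hat n$ independent samples, $\tilde w_i=\hat n_i/\hat n$, and the evaluated indicators are independent Bernoulli variables given the counts. Hence $\mathbb V(\tilde P_f)=\mathbb V(\sum_i\mu_i\tilde w_i)+\sum_i\mathbb E\eta_i^2$. For $n_i'=\nu_i\hat n_i$, with rounding ignored as it is there, this equals

$$\frac{\sum_iw_i\mu_i^2-P_f^2}{\hat n}+\sum_i\frac{w_i\mu_i(1-\mu_i)}{\nu_i\hat n}=\frac{P_f(1-P_f)}{\hat n}+\sum_i\frac{w_i\mu_i(1-\mu_i)}{\hat n}\Big(\frac1{\nu_i}-1\Big)$$

*Origin of the ideas.* Splitting a normalized product into increments is a classical device. It appears in the martingale analysis of the Kaplan–Meier estimator (Gill 1980) and of particle methods (Del Moral 2004). Exact moments of weights built from independent fractions go back to Connor and Mosimann (1969), so Eq. (9) is not claimed as a new fact. The observation that the SuS bias comes from products of errors of order $N^{-1/2}$ is due to Au and Beck (2001). The contribution here is the reduction of the whole two-phase analysis to Eqs. (5) and (6).

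## Case Study

The following examples are not part of the proof. They explain why the theorem is stated with the products $G_k$ and with (A3).

### Example 1: Certain failure

Take $m=3$, $p_1=p_2=1/2$, and mutually independent samples, so that (A1)–(A3) hold and $\delta_1^2=\delta_2^2=1/N$. Let $\Gamma=\mathbb S$. Then $\tilde P_f=1$ identically, and Eq. (10) returns zero because every $c_k$ and $\vartheta_i$ vanishes.

Truncating $G_2$ in Eq. (12) lowers both $C_{22}$ and $C_{33}$ by $1/(16N^2)$ and leaves the other entries unchanged. Eq. (11) would then return $-1/(8N^2)$. The published entries must therefore be read as first-order approximations.

### Example 2: Chains that link failure to the level fraction

Let $q$ be uniform on $\{1,2,3,4\}$, with strata $\{1\}$, $\{2,3\}$, $\{4\}$ and $\Gamma=\{3,4\}$. Generate the levels independently and evaluate every sample. For even $N$, let level 2 consist of $N/2$ independent stationary chains of length two, whose transition fixes state 2 and exchanges states 3 and 4. Assumptions (A1) and (A2) hold.

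The fraction $B$ of these chains that avoid state 2 has mean $2/3$ and variance $4/(9N)$. Since $\tilde p_2=B/2$ and $\tilde P_f=\tilde p_1B$,

$$\mathbb V(\tilde P_f)=\frac49\,\mathbb V(\tilde p_1)+\frac{4}{9N}\,\mathbb E\tilde p_1^2$$

In Eq. (10), $c_1^2d_1=\frac49\mathbb V(\tilde p_1)$, $c_2^2d_2=\mathbb E\tilde p_1^2/(36N)$, and $\vartheta_1=\vartheta_3=0$. The expected number of pairs $s\sim t$ in $\mathbb S_2$ is $N$, so $\mathbb E(\vartheta_2^2\tilde w_2^2)\le\mathbb E\tilde p_1^2/(4N)$ for any $\rho_2(1)\le1$. The formula thus gives at most $5/(18N)$ in place of the true coefficient $4/(9N)$. Without (A3), it can fail at leading order.

## Conclusion

The estimated strata probabilities of generalized stratified sampling are linear in the increments of the normalized SuS product. For fixed thresholds and stationary, uncorrelated chains of bounded length, this identity gives the $O(1/N)$ bias and consistency. Under the two remaining hypotheses of the original analysis, it also gives unbiasedness, the exact covariances of the strata probabilities, and the variance as a sum of $2m-1$ nonnegative terms. As in the original derivation, the effect of choosing thresholds or sample sizes from the same run is not analyzed.

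## Appendix. Proof of the Statistical Properties

Throughout, (A1) is assumed and $\|Y\|=(\mathbb EY^2)^{1/2}$.

### Properties of the chain averages

If $Y_1,\dots,Y_n$ are centered and uncorrelated across chains, expanding the square of their average gives

$$\|\bar Y\|^2=\frac1{n^2}\sum_{s\sim t}\mathbb E(Y_sY_t)\tag{13}$$

At level $i$, the functions $f_i$ and $g_i$ are centered and bounded by 1, and there are at most $NL$ pairs $s\sim t$. Their level averages $\bar f_i=\tilde p_i-p_i$ and $\bar g_i$ therefore have mean zero and norm at most $\sqrt{L/N}$. Since $f_k$ has variance $p_k(1-p_k)$, Eq. (13) also gives $\|\bar f_k\|=p_k\delta_k$. Under (A3), $\tilde\mu_i$ has mean $\mu_i$ given a design with $n_i'\ge1$, and Eq. (13), applied conditionally, gives its variance $\vartheta_i^2$.

### Properties of $\tilde w_i$

As $0\le\tilde u_{k-1}\le1$, Eq. (4) gives $\|\epsilon_k\|=O(N^{-1/2})$. Hence $\|\tilde u_i-u_i\|=O(N^{-1/2})$ by telescoping. For $Z=\bar f_i$ or $Z=\bar g_i$, both centered, the Cauchy–Schwarz inequality gives

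$$|\mathbb E(\tilde u_{i-1}Z)|=|\mathbb E[(\tilde u_{i-1}-u_{i-1})Z]|\le\|\tilde u_{i-1}-u_{i-1}\|\,\|Z\|=O(1/N)\tag{14}$$

Thus $\mathbb E\epsilon_k=O(1/N)$, and Eq. (5) gives $\mathbb E\tilde w_i=w_i+O(1/N)$.

Under (A2), the increment

$$\epsilon_k=\frac{\bar f_k}{p_k}\prod_{l<k}\frac{\tilde p_l}{p_l}\qquad(k<m)$$

has mean zero given $\tilde p_1,\dots,\tilde p_{k-1}$, which determine the earlier increments. The $\epsilon_k$ are therefore centered and orthogonal, and independence of the factors gives $\|\epsilon_k\|^2=\delta_k^2G_{k-1}=d_k$. Taking means and inner products in Eq. (5), with $\sum_{k<i}d_k=G_{i-1}-1$, proves (ii).

### Properties of $\tilde P_f$

Given all Phase-I samples, $\tilde\mu_i$ is the mean of a simple random sample of zeros and ones, or is zero if the stratum is empty. Hence $\eta_i$ has conditional mean $\tilde u_{i-1}\bar g_i$. Its conditional variance is at most $1/(4n_i)$, being zero when $\hat n_i\le n_i$. Together with Eq. (14), this gives

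$$\mathbb E\eta_i=O(1/N),\qquad \|\eta_i\|^2\le\frac LN+\frac1{4n_i}$$

Since $|c_k|\le1$, taking the mean and applying the triangle inequality in Eq. (6) completes (i).

Now assume (A2) and (A3). The design determines every $\epsilon_k$, because $\tilde u_k=\sum_{i>k}\tilde w_i$. Given the design, the $\eta_i$ are centered and uncorrelated, with variances $\vartheta_i^2\tilde w_i^2$. All terms on the right of Eq. (6) are consequently centered and mutually orthogonal. This proves unbiasedness and, by Pythagoras' theorem, Eq. (10).

Finally, $\sum_kc_k\epsilon_k=\sum_i\mu_i(\tilde w_i-w_i)$, so $\sum_kc_k^2d_k=\sum_{i,j}\mu_i\mu_jC_{ij}$. For constant $\vartheta_i$, $\mathbb E(\vartheta_i^2\tilde w_i^2)=\vartheta_i^2(C_{ii}+w_i^2)$. This gives Eq. (11). ∎
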